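\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\wt}{\mathrm{wt}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Dimension-Free Rates and Lower Bounds for Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu proved that universal singular value thresholding (USVT) estimates the edge probabilities of an $\alpha$-H\"older graphon with $d$-dimensional latent features at rate $(n\rho)^{-2\alpha/(2\alpha+d)}$, where $n$ is the number of vertices and $\rho$ is the observation probability. This bound gives no convergence once $d\ge\log(n\rho)$. We determine how far it can be improved in high dimension, for the same class of graphons and uniformly distributed features. The error of USVT is at most $(\log n\rho)^{-2\gamma+o(1)}$ uniformly over all $d$, where $2\gamma=2\alpha$ for $\alpha\le1$ and $2\gamma=\alpha+\lceil\alpha\rceil-1$ for $\alpha>1$. No estimator has a better exponent, even if it knows the graphon. For $\alpha\le1$ we obtain the exact order $(\log n\rho)^{-2\alpha}$ of the worst-case minimax risk whenever $n\rho\le n^{1/\log\log n}$. For $\alpha\le 1$ and polynomially growing degrees, we also show that USVT is minimax optimal up to a constant when $d$ is a large multiple of $\log n$. The main tools are a Jackson inequality whose constant does not depend on $d$ and a smooth version of the address function.
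\end{abstract}

\section{Introduction}

Latent feature models explain the edges of a network by unobserved attributes of its vertices, and there is often no reason to expect these attributes to be few. This paper studies what can be estimated when their number is unrestricted.

We work in the model of Xu~\cite{Xu}. Features $x_1,\dots,x_n$ are independent and uniform on $\calX=[0,1)^d$. A symmetric function $f:\calX\times\calX\to[0,1]$, the graphon, defines $M_{ij}=f(x_i,x_j)$ for $i\ne j$, and $M_{ii}=0$. Given the features, the entries $A_{ij}=A_{ji}$, $i<j$, of the observed adjacency matrix are independent $\mathrm{Bern}(\rho M_{ij})$ variables, with $\rho$ known. The error of an estimator is
\[
\MSE(\hat M)=n^{-2}\,\E\|\hat M-M\|_F^2 .
\]

For H\"older graphons with $d=1$, the minimax rates are known~\cite{GLZ,KTV}, and there is evidence that efficient algorithms cannot attain them~\cite{LG}. For fixed $d$, Xu showed that Chatterjee's USVT algorithm~\cite{Ch} has error $O((n\rho)^{-2\alpha/(2\alpha+d)})$. Chen and Lei~\cite{CL} proved that USVT is nearly minimax over classes defined directly by polynomial eigenvalue decay. Janson and Olhede~\cite{JO} showed that passing to one-dimensional features can divide the smoothness by $d$. None of these results gives consistency over H\"older graphons when $d\ge\log(n\rho)$. In that range $(n\rho)^{-2\alpha/(2\alpha+d)}\ge e^{-2\alpha}$. This leads to the following question.

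\medskip
\emph{Does estimation become impossible as $d$ grows? If not, what is the best rate that holds for all $d$?}
\medskip

We show that the effect of the dimension saturates. USVT, with its usual threshold, has error at most $(\log n\rho)^{-2\gamma+o(1)}$ in every dimension, where $\gamma$ is given in~\eqref{eq:gamma} below. We also construct a single graphon on which every estimator has error at least $(\log n\rho)^{-2\gamma-o(1)}$. For $\alpha\le1$ the exponent is $\gamma=\alpha$. For $\alpha>1$ it is strictly smaller than $\alpha$, because the H\"older exponent of the top derivative counts only half. In general our upper and lower bounds differ by a power of $\log\log(n\rho)$. For $\alpha\le1$ they agree up to constants in two regimes, and in one of these USVT itself is optimal.

The closest earlier work is a theorem of Austin~\cite{Au}, a continuous analogue of Friedgut's junta theorem~\cite{Fr}; see also~\cite{BEFKS}. It says that a function on $[0,1]^d$ with a given modulus of continuity in $\ell_\infty$ is close to a function of boundedly many coordinates. Consistency uniformly in $d$ can be deduced from it. Our contribution is the rate, with the correct exponent at every smoothness.

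The proofs have three ingredients. The first is a sharp dimension-free bound on the high-degree Walsh coefficients of a H\"older function. The second bounds the number of low-degree coefficients that matter. It is a real-valued relative of the concentration theorem of Kelman et al.~\cite{KKLMS} and of the polynomial Bohnenblust--Hille inequality on the cube~\cite{Iv}. We prove the form that we need, borrowing their use of random partitions and hypercontractivity, and the mixed-norm induction of~\cite{BPS}. The third ingredient is a smooth version of the address function from Boolean analysis, which gives the lower bounds.

\paragraph*{Notation}
As in~\cite{Xu}, $\lfloor\alpha\rfloor$ is the largest integer \emph{strictly} smaller than $\alpha$. We put $\ell=\lfloor\alpha\rfloor$ and $\beta=\alpha-\ell\in(0,1]$. We assume $n\rho\ge16$ and write $\Lambda=\log(n\rho)$. The array of all ordered partial derivatives of order $j$ is $\nabla^jg$, and $|v|_1$ is the sum of the absolute values of the entries of an array $v$. Eigenvalues are ordered by decreasing absolute value. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the smoothness parameters $\alpha$ and $L$. They never depend on $d$, $n$ or $\rho$.

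\section{Main results}

We use the H\"older class of~\cite{Xu}: $g\in\calH(\alpha,L)$ if
\begin{equation}\label{eq:holder}
\sum_{|\kappa|=\ell}\frac1{\kappa!}\,|\partial^\kappa g(x)-\partial^\kappa g(x')|
=\frac1{\ell!}\,|\nabla^\ell g(x)-\nabla^\ell g(x')|_1\le L\|x-x'\|_\infty^\beta
\end{equation}
for all $x,x'$. Let $\calF_d=\calF_d(\alpha,L)$ consist of the graphons with $f(\cdot,y)\in\calH(\alpha,L)$ for all $y$. This is Condition~1 of~\cite{Xu}. Let $R_d=\inf_{\hat M}\sup_{f\in\calF_d}\MSE(\hat M)$ be the minimax risk. Define
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}\alpha,&\alpha\le1,\\ \ell+\beta/2,&\alpha>1,\end{cases}
\qquad\qquad
\zeta_d(t)=\log\big(2+\min\{t,d/t\}\big).
\end{equation}
Thus $\zeta_d(t)\le\log(2+t)$ for every $d$, and $\zeta_d(t)$ is bounded if $d=O(t)$.

USVT discards the singular values of $A$ below a threshold $\tau$, divides by $\rho$, clips the entries to $[0,1]$, and sets the diagonal to zero. Whenever we discuss USVT, we assume that
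\begin{equation}\label{eq:usvtcond}
n\rho\ge C_0\log n,\qquad \tau=c_0\sqrt{n\rho},
\end{equation}
where $c_0$ is sufficiently large in terms of $C_0$, and we let constants depend on $C_0$ and $c_0$. Under~\eqref{eq:usvtcond}, Theorem~1 of~\cite{Xu} gives
\begin{equation}\label{eq:xu}
\MSE(\hat M_{\rm USVT})\le C\min_{0\le r\le n}\Big(\frac r{n\rho}+\frac1{n^2}\sum_{i>r}\E\lambda_i^2(M)\Big)+\frac1n .
\end{equation}

\subsection{Upper bounds}

Write $b_{ij}(x)$ for the $j$th binary digit of the $i$th coordinate of $x$. For a finite set $S$ of digit positions $(i,j)$, let
\[
\chi_S=\prod_{(i,j)\in S}(-1)^{b_{ij}},\qquad \wt(S)=\sum_{(i,j)\in S}j\ \ge|S| .
\]
The Walsh functions $\chi_S$ form an orthonormal basis of $L^2(\calX)$, and we write $\hat g(S)=\int g\chi_S$. The exponent $\gamma$ comes from the following Jackson inequality.

\begin{proposition}\label{prop:jackson}
If $g\in\calH(\alpha,L)$ takes values in $[0,1]$, then for all $m\ge1$,
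\[
\sum_{\wt(S)>m}\hat g(S)^2\le Cm^{-2\gamma}.
\]
\end{proposition}

The number of sets with $\wt(S)\le m$ still grows with $d$. The next result shows that most of them can be dropped.

\begin{proposition}\label{prop:sparse}
Let $f\in\calF_d$ and $t\ge1$, and let $m$ be an integer with $2\le m\le ct/\zeta_d(t)$. There is a linear combination $P$ of at most $e^t$ Walsh functions on $\calX\times\calX$, involving at most $e^{Cm}$ digits in total, such that $\|P\|_2\le1$ and $\|f-P\|_2^2\le Cm^{-2\gamma}$.
\end{proposition}

This yields dimension-free versions of Proposition~1 and Theorem~3 of~\cite{Xu} for H\"older graphons. Let $\calT$ be the integral operator with kernel $f$.

\begin{theorem}\label{thm:usvt}
For every $d$, every $f\in\calF_d$ and every integer $r\ge3$,
\begin{equation}\label{eq:eig}
\sum_{i>r}\lambda_i^2(\calT)\le C\Big(\frac{\zeta_d(\log r)}{\log r}\Big)^{2\gamma}.
\end{equation}
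The same bound, plus $r/n$, holds for $n^{-2}\sum_{i>r}\E\lambda_i^2(M)$. Under~\eqref{eq:usvtcond},
\[
\MSE(\hat M_{\rm USVT})\le C\Big(\frac{\zeta_d(\Lambda)}{\Lambda}\Big)^{2\gamma}
\le C\Big(\frac{\log\log (n\rho)}{\log (n\rho)}\Big)^{2\gamma}.
\]
\end{theorem}

In sparse graphs, least squares removes the iterated logarithm. It does not need~\eqref{eq:usvtcond}.

\begin{theorem}\label{thm:ls}
For every $d$,
\[
R_d\le C\Lambda^{-2\gamma}+C\Big(\frac{\zeta_d(\log n)}{\log n}\Big)^{2\gamma}.
\]
\end{theorem}

\subsection{Lower bounds}

Let $\varepsilon(t)=t^{-2\gamma}$ if $\alpha\le1$, and $\varepsilon(t)=t^{-2\gamma}/\log t$ if $\alpha>1$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $d\ge(n\rho)^C$, there is a graphon $f\in\calF_d$ on which every estimator, including one that knows $f$, has $\MSE(\hat M)\ge c\,\varepsilon(\Lambda)$.
\item[(b)] If $d\ge C\log n$, then $R_d\ge c\,\varepsilon(\log n)$.
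\end{enumerate}
\end{theorem}

\subsection{Comparison of the upper and lower bounds}

Theorems~\ref{thm:usvt}--\ref{thm:lower} immediately give the following.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For every $\alpha>0$,
\[
\frac{c}{\Lambda^{2\gamma}\log\Lambda}\le\sup_dR_d\le\frac{C(\log\Lambda)^{2\gamma}}{\Lambda^{2\gamma}} .
\]
Under~\eqref{eq:usvtcond}, the worst-case error of USVT over all $d$ obeys the same bounds.
\item[(b)] If $\alpha\le1$ and $n\rho\le n^{1/\log\log n}$, then $R_d\asymp\sup_{d'}R_{d'}\asymp\Lambda^{-2\alpha}$ for every $d\ge(n\rho)^C$.
\item[(c)] If $\alpha\le1$, $\Lambda\asymp\log n$ and $C\log n\le d=O(\log n)$, then $R_d\asymp(\log n)^{-2\alpha}$, and USVT attains this rate.
\end{enumerate}
\end{corollary}

Xu asked whether the minimax rate can be attained in polynomial time. Part~(c) gives a regime in which it can. Part~(a) shows that, in the worst case over $d$, no estimator improves on USVT by more than a power of $\log\log(n\rho)$.

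\begin{remark}
The upper bounds on the error extend to features with density at most $B$, at the cost of a factor $B^2$. Indeed, the feature distribution enters their proofs only through $\E(f-P)^2(x_1,x_2)$. Some assumption on this distribution is needed. As Austin~\cite{Au} observes, every bounded function on a product of two-point spaces is Lipschitz in $\ell_\infty$, so for such features the Lipschitz condition restricts only the range of $f$.
\end{remark}

Removing the factor $\zeta_d$ from~\eqref{eq:eig} would settle a well-known problem. Mansour~\cite{Ma} proved that, for fixed $\epsilon$, a DNF formula of width $w$ has all but $\epsilon$ of its Fourier weight on $w^{O(w)}$ coefficients. The improvement to $2^{O(w)}$ is the fixed-accuracy form of Mansour's conjecture, which to our knowledge is open.

\begin{proposition}\label{prop:mansour}
Suppose that~\eqref{eq:eig} holds for $\alpha=L=1$ with $\zeta_d$ replaced by $1$. Then for each fixed $\epsilon\in(0,1)$, every DNF formula of width $w$ has all but $\epsilon$ of its Fourier weight on $2^{O(w)}$ coefficients.
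\end{proposition}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:jackson}}

We begin with two facts about a function $g\in\calH(\alpha,L)$ with values in $[0,1]$. First, if $\alpha\le1$ and $\delta>0$, then $\tilde g(x)=\inf_z\{g(z)+L\delta^{\alpha-1}\|x-z\|_\infty\}$ is Lipschitz, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:infconv}
\|g-\tilde g\|_\infty\le L\delta^\alpha,\qquad |\nabla\tilde g|_1\le L\delta^{\alpha-1}\quad\text{a.e.}
\end{equation}
Second,
\begin{equation}\label{eq:lip}
|\nabla g|_1\le C\qquad\text{if }\alpha>1 .
\end{equation}
To see~\eqref{eq:lip}, fix $x,z\in\calX$. On $[0,1]$, the function $t\mapsto g(x+t(z-x))$ is within $L$ of its degree-$\ell$ Taylor polynomial at $0$. That polynomial is bounded by $1+L$, so its linear coefficient $\langle\nabla g(x),z-x\rangle$ is bounded by $C$. Subtract the bounds for two points $z,z'$, and note that $z-z'$ ranges over $(-1,1)^d$.

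The next lemma controls the effect of flipping a few random digits.

\begin{lemma}\label{lem:flip}
There is an absolute constant $c_1\in(0,1/2]$ such that the following holds whenever $\delta J^2\le c_1$. Let $x$ be uniform on $[0,1)^D$. Let $\sigma$ be an independent random map that acts independently on each coordinate: it flips digit $j$ with probability $\pi_j\le2j\delta$, for $1\le j\le J$, and does nothing with the remaining probability.
\begin{enumerate}
\item[(a)] For every Lipschitz array-valued function $\Psi$, we have $\E|\Psi(x)-\Psi(\sigma x)|_1\le C\delta\,\E|\nabla\Psi(x)|_1$.
\item[(b)] There is a uniform point $x'$, coupled to $x$ with $\|x-x'\|_\infty\le C\sqrt\delta$, such that every bounded measurable array-valued function $\Psi$ satisfies $\E|\Psi(x)-\Psi(\sigma x)|_1\le\E|\Psi(x)-\Psi(x')|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By summing over entries, we may take $\Psi$ to be scalar. Let $\tau_j$ flip digit $j$ on $[0,1)$. It preserves Lebesgue measure and each dyadic interval of length $2^{1-j}$. Hence, for Lipschitz $u$,
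\begin{equation}\label{eq:oneflip}
\|u-u\circ\tau_j\|_p\le2^{1-j}\|u'\|_p,\qquad p=1,2 .
\end{equation}
Part~(a) follows by changing one coordinate at a time, since $\sum_j\pi_j2^{1-j}\le C\delta$.

For~(b), let $Q$ be the Markov operator of $\sigma$ on one coordinate. It is self-adjoint. Let $R$ be the Markov operator that adds two independent uniform variables on $[-h,h]$ and reflects the result into $[0,1]$. It has eigenfunctions $\cos(\pi qx)$, $q\ge0$, with eigenvalues $(\sin(\pi qh)/(\pi qh))^2$. These lie between $0$ and $1-c\min\{1,q^2h^2\}$. Split $u=u_1+u_2\in L^2[0,1)$ into the frequencies $q\le1/h$ and $q>1/h$. Then
\[
\langle u,(I-R)u\rangle\ge c\big(h^2\|u_1'\|_2^2+\|u_2\|_2^2\big),
\]
whereas~\eqref{eq:oneflip} gives
\[
\langle u,(I-Q)u\rangle=\tfrac12\sum_j\pi_j\|u-u\circ\tau_j\|_2^2\le C\delta\|u_1'\|_2^2+8\delta J^2\|u_2\|_2^2 .
\]
If $h$ is a large multiple of $\sqrt\delta$ and $c_1$ is small, we get $0\preceq R\preceq Q$, and so $R^{\otimes D}\preceq Q^{\otimes D}$. Obtain $x'$ from $x$ by a step of $R^{\otimes D}$. Then $\|x-x'\|_\infty\le2h$, and
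\[
\E(U(x)-U(\sigma x))^2\le\E(U(x)-U(x'))^2\qquad\text{for all }U\in L^2([0,1)^D).
\]
Apply this to $U=\mathbf 1\{\Psi>s\}$ and integrate over $s\in\R$.
\end{proof}

We now turn these $L^1$ bounds into $L^p$ bounds of the same order by taking repeated differences.

\begin{proof}[Proof of Proposition~\ref{prop:jackson}]
Let $k=k(\alpha)$ be an integer fixed below, and put
\[
\delta=k/m,\qquad J=\lceil(\gamma/\min\{\alpha,1\})\log_2m\rceil .
\]
Since $\|g\|_2\le1$, we may assume that $m$ is large, so that $k\delta J^2\le c_1$.

\emph{Step 1: random differences.} Independently, give each coordinate the label $(t,j)\in[k]\times[J]$ with probability $j\delta$, and no label with the remaining probability. Let $\sigma_t$ flip digit $j$ of each coordinate labelled $(t,j)$, for every $j$. For an array-valued function $G$ and $p\ge1$, define
\[
G_0=G,\qquad G_{t+1}=\tfrac12(G_t-G_t\circ\sigma_{t+1}),\qquad
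\omega_{t,p}(G)=\big(\E|G_t(x)|_1^p\big)^{1/p},
\]
where the expectation is over the labels and a uniform $x$. Then $\omega_{t,p}$ is nonincreasing in $t$ and nondecreasing in $p$.

The map $\Phi(v)=|v|_1^{p-1}v$ satisfies
\begin{equation}\label{eq:mazur}
|(v-v')/2|_1^p\le|\Phi(v)-\Phi(v')|_1\le p\max\{|v|_1,|v'|_1\}^{p-1}|v-v'|_1 .
\end{equation}
Indeed, let $a=|v|_1\ge b=|v'|_1$ and write $\Phi(v)-\Phi(v')=a^{p-1}(v-v')+(a^{p-1}-b^{p-1})v'$. The last term has norm at most $(p-1)a^{p-1}(a-b)$, which gives the upper bound. Its norm is also at most $a^p-b^p\le|\Phi(v)-\Phi(v')|_1$. Together with $|v-v'|_1\le2a$, this gives the lower bound.

Condition on which coordinates have labels in $[t]\times[J]$, on those labels, and on the values of those coordinates. Call the other coordinates free. On the free coordinates, $\sigma_{t+1}$ is as in Lemma~\ref{lem:flip}, and $G_t$ is a signed average of $2^t$ sections of $G$. In particular, $G_t$ inherits any H\"older bound on $G$, and $\partial_iG_t=(\partial_iG)_t$ for free $i$. Apply Lemma~\ref{lem:flip} to $\Psi=\Phi(G_t)$, use~\eqref{eq:mazur}, and remove the conditioning. For Lipschitz $G$, part~(a) gives
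\begin{equation}\label{eq:rec1}
\omega_{t+1,p}(G)^p\le C_p\,\delta\,\E\big[|G_t|_1^{p-1}\,|(\nabla G)_t|_1\big].
\end{equation}
For $G=\nabla^\ell g$, part~(b) and~\eqref{eq:holder} give
\begin{equation}\label{eq:rec2}
\omega_{t+1,p}(G)^p\le C_p\,\delta^{\beta/2}\,\E|G_t|_1^{p-1}.
\end{equation}

\emph{Step 2: iteration.} Say that $G$ has order $\theta$ if for each $p\ge1$ there is a $t$, depending only on $p$ and $\alpha$, such that $\omega_{t,p}(G)\le C_p\delta^\theta$ provided $k\ge t$. By~\eqref{eq:rec2} and induction on the integer $p$, the function $\nabla^\ell g$ has order $\beta/2$.

We claim that if $G$ is Lipschitz and $\nabla G$ has order $\theta$, then $G$ has order $\theta+1$. For $p=1$ the required bound is~\eqref{eq:rec1}. For $p\ge3/2$, H\"older's inequality in~\eqref{eq:rec1} gives
\[
\omega_{t+1,p}(G)^p\le C_p\,\delta\;\omega_{t,p-1/2}(G)^{p-1}\,\omega_{t,2p-1}(\nabla G).
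\]
The claim follows by induction on $2p$, because $1+(\theta+1)(p-1)+\theta=(\theta+1)p$.

If $\alpha>1$, applying the claim $\ell$ times shows that $g$ has order $\ell+\beta/2$. If $\alpha\le1$, then $\nabla\tilde g$ has order $\alpha-1$ by~\eqref{eq:infconv}, so $\tilde g$ has order $\alpha$, and hence so does $g$. In either case we can fix $k=k(\alpha)$ so that $\omega_{k,2}(g)\le C\delta^\gamma$.

\emph{Step 3: Walsh coefficients.} By Parseval's identity, $\omega_{k,2}(g)^2=\sum_Sp_S\,\hat g(S)^2$, where $p_S$ is the probability that each of $\sigma_1,\dots,\sigma_k$ changes the sign of $\chi_S$. Let $S\subset[d]\times[J]$ have $\wt(S)>m$, and put $w_i=\sum_{j:(i,j)\in S}j$. Since $2\delta kw_i\le1$,
\[
p_S=2^{-k}\sum_{U\subset[k]}(-1)^{|U|}\prod_{i=1}^d(1-2\delta|U|w_i)\ge2^{-k}-e^{-2\delta m}\ge2^{-k-1}.
\]
So these sets contribute at most $Cm^{-2\gamma}$ to $\sum\hat g(S)^2$. The sets not contained in $[d]\times[J]$ contribute the squared error of averaging $g$ over dyadic cubes of side $2^{-J}$. By~\eqref{eq:holder} or~\eqref{eq:lip}, this is at most $C2^{-2J\min\{\alpha,1\}}\le Cm^{-2\gamma}$.
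\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

For a function $h$ on a finite cube $\{\pm1\}^V$, let $D_vh=\sum_{S\ni v}\hat h(S)\chi_S$. This is half the difference between $h$ and its flip in the variable $v$. Put $K(h)=\sum_v\|D_vh\|_1$. We use the hypercontractive inequality~\cite[Chapter 9]{OD} in the form
\begin{equation}\label{eq:hc}
\sum_{|S|\le q}\hat h(S)^2\le(p-1)^{-q}\|h\|_p^2,\qquad 1<p\le2 .
\end{equation}
Suppose $|h|\le1$, and let $V_\eta=\{v:\|D_vh\|_1\ge\eta\}$, so that $|V_\eta|\le K(h)/\eta$. Applying~\eqref{eq:hc} to $D_vh$ with $p=3/2$ gives Friedgut's estimate~\cite{Fr}:
\begin{equation}\label{eq:friedgut}
\sum_{|S|\le q,\ S\not\subset V_\eta}\hat h(S)^2\le2^q\sum_{v\notin V_\eta}\|D_vh\|_1^{4/3}\le2^qK(h)\,\eta^{1/3}.
\end{equation}

\begin{lemma}\label{lem:bh}
If $|h|\le1$ and $m\ge2$, then $\sum_{|S|\le m}|\hat h(S)|^{2-1/(144m)}\le Cm^2(1+K(h))$, where $C$ is absolute.
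\end{lemma}

\begin{proof}
Let $q=\lceil\log_2(24m)\rceil$, and let $B=2^b$ be the least power of two with $B\ge6m/q$. Then $Bq\le12m$. Define $p_s$ by $1/p_s=1/2+1/(24\cdot2^sq)$.

Fix a partition of $V$ into $B$ blocks. Call a set admissible if it has at most $q$ elements in each block. For a union $W$ of $2^s$ blocks, let $h_{W,x}$ be the function on $\{\pm1\}^W$ obtained by fixing the other variables to $x$. Put
\[
E(W)=\E_x\Big(\sum_{S\subset W\text{ admissible}}|\hat h_{W,x}(S)|^{p_s}\Big)^{2/p_s}.
\]

\emph{One block.} Let $u=h_{W,x}$ and $K'=1+K(u)$. For $j\ge0$, let $\calA_j$ consist of the sets $S$ with $|S|\le q$ and $\|D_vu\|_1\ge8^{-j}$ for all $v\in S$. Let $\calA_{-1}=\emptyset$. Then $|\calA_j|\le(8^jK')^q$, and every admissible $S$ with $\hat u(S)\ne0$ lies in some $\calA_j$. By~\eqref{eq:friedgut} and $\|u\|_2\le1$, the $\ell_2$ norm of $\hat u$ on $\calA_j\setminus\calA_{j-1}$ is at most $(2^{q+1-j}K')^{1/4}$. By H\"older's inequality, the $\ell_{p_0}$ norm of $\hat u$ on admissible sets is therefore at most
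\[
\sum_{j\ge0}(8^jK')^{1/24}(2^{q+1-j}K')^{1/4}\le C(2^qK')^{1/2}.
\]
Since $\E_xK(h_{W,x})\le K(h)$, we obtain $E(W)\le Cm(1+K(h))$.

\emph{Merging.} Let $W=W_1\cup W_2$, where $W_1,W_2$ are disjoint unions of $2^s$ blocks each. Fix $x$, and let $a(S_1,S_2)=\hat h_{W,x}(S_1\cup S_2)$ for admissible $S_i\subset W_i$. Let $X_1$ be the $\ell_{p_s}$ norm of the vector of Euclidean row norms of $a$, and define $X_2$ likewise for the columns. We have $1/p_{s+1}=\frac12(1/p_s+1/2)$. H\"older's inequality in each index, followed by Minkowski's inequality, gives Blei's bound
\[
\|a\|_{p_{s+1}}^2\le X_1\Big(\sum_{S_1}\|a(S_1,\cdot)\|_{p_s}^2\Big)^{1/2}\le X_1X_2 .
\]
The row $a(S_1,\cdot)$ consists of Fourier coefficients of degree at most $2^sq$ of the function $y\mapsto\hat h_{W_1,(x,y)}(S_1)$ on $\{\pm1\}^{W_2}$. Since $(p_s-1)^{-2^sq}\le2$, inequality~\eqref{eq:hc} gives
\[
X_1^2\le2\Big(\E_y\sum_{S_1}|\hat h_{W_1,(x,y)}(S_1)|^{p_s}\Big)^{2/p_s}.
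\]
By Jensen's inequality, $\E_xX_1^2\le2E(W_1)$, and similarly for $X_2$. Thus $E(W)\le2\sqrt{E(W_1)E(W_2)}$. After $b$ rounds of merging,
\[
E(V)\le CBm(1+K(h))\le Cm^2(1+K(h)).
\]

\emph{Averaging.} Assign the variables to blocks independently and uniformly. A fixed set of size at most $m$ is inadmissible with probability at most $B(em/(qB))^q\le12m\,2^{-q}\le1/2$. Averaging over partitions gives $\sum_{|S|\le m}|\hat h(S)|^{p_b}\le Cm^2(1+K(h))$. The lemma follows because $p_b\le2-1/(144m)$ and $|\hat h(S)|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
A set of digits on $\calX\times\calX$ with weight above $m$ has weight above $m/2$ in one of the two factors. Applying Proposition~\ref{prop:jackson} to the sections of $f$ in each argument gives $\sum_{\wt(S)>m}\hat f(S)^2\le Cm^{-2\gamma}$.

If $\alpha>1$, set $\tilde f=f$. If $\alpha\le1$, then $f\in\calH(\alpha,2L)$ on $[0,1)^{2d}$, and we take $\tilde f$ from~\eqref{eq:infconv} with $\delta=1/m$. In both cases $0\le\tilde f\le1$, $\|f-\tilde f\|_\infty\le Cm^{-\gamma}$, and $|\nabla\tilde f|_1\le Cm$. Let $h$ be the conditional expectation of $\tilde f$ given the first $m$ digits of each coordinate. It has the same coefficients as $\tilde f$ on sets of weight at most $m$, and $K(h)\le Cm$ by~\eqref{eq:oneflip}.

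Let $C_1$ be a large constant and $\eta=e^{-C_1m}$. Let $P=\sum_{S\in\calA}\hat h(S)\chi_S$, where
\[
\calA=\big\{S:\ \wt(S)\le m,\ \ S\subset V_\eta,\ \ |\hat h(S)|\ge m^{-C_1m}\big\}.
\]
Then $\|P\|_2\le1$, and $P$ involves at most $e^{Cm}$ digits. By~\eqref{eq:friedgut} and Lemma~\ref{lem:bh},
\[
\|\tilde f-P\|_2^2\le Cm^{-2\gamma}+Cm2^me^{-C_1m/3}+Cm^{3-C_1/144}\le Cm^{-2\gamma}.
\]
The same bound follows for $\|f-P\|_2^2$.

It remains to count the terms. Parseval's identity gives $|\calA|\le m^{2C_1m}$. Also, with $z=2+d/m$,
\[
|\calA|\le\sum_Sz^{m-\wt(S)}=z^m\prod_{j\ge1}(1+z^{-j})^{2d}\le z^me^{2m}.
\]
Hence $\log|\calA|\le Cm\zeta_d(m)$. From the definition of $\zeta_d$,
\begin{equation}\label{eq:zeta}
\zeta_d(t')\le\zeta_d(t)+\log(t/t')\qquad\text{for }0<t'\le t .
\end{equation}
So $m\le ct/\zeta_d(t)$ implies $m\zeta_d(m)\le ct+\sqrt{mt}\le(c+\sqrt{2c})\,t$. For small $c$ this gives $|\calA|\le e^t$.
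\end{proof}

\subsection{Proofs of Theorems~\ref{thm:usvt} and~\ref{thm:ls}}

In both proofs, the asserted bound is trivial if the chosen $m$ is less than $2$.

\begin{proof}[Proof of Theorem~\ref{thm:usvt}]
Apply Proposition~\ref{prop:sparse} with $t=\log r$ and the largest permitted $m$. Each Walsh function on $\calX\times\calX$ is a product of a function of $x$ and a function of $y$. So the kernel $P$ has rank at most $r$, which proves~\eqref{eq:eig}. The matrix $N_{ij}=P(x_i,x_j)$ also has rank at most $r$, and $N_{ii}^2\le r$ by the Cauchy--Schwarz inequality. Therefore
\[
n^{-2}\sum_{i>r}\E\lambda_i^2(M)\le n^{-2}\E\|M-N\|_F^2\le\|f-P\|_2^2+r/n .
\]
The bound for USVT follows from~\eqref{eq:xu} with $r=\lceil\sqrt{n\rho}\,\rceil$, using~\eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Apply Proposition~\ref{prop:sparse} with $t=\frac12\log n$ and with $m$ the integer part of $c\min\{\Lambda,t/\zeta_d(t)\}$. For small $c$, the polynomial $P$ has at most $\sqrt n$ terms and uses at most $v=\lceil\sqrt{n\rho}\,\rceil$ digits of each feature vector.

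Consider all polynomials $P'$ on $\{\pm1\}^v\times\{\pm1\}^v$ with at most $\sqrt n$ multilinear monomials and coefficients in $n^{-1}\mathbb Z\cap[-1,1]$. Let $\calN$ consist of the symmetric zero-diagonal matrices whose entries for $i<j$ are $P'(b_i,b_j)$ clipped to $[0,1]$, for some such $P'$ and some $b_1,\dots,b_n\in\{\pm1\}^v$. Then
\[
\log|\calN|\le C\big(nv+\sqrt n(v+\log n)\big)\le Cnv .
\]
Rounding the coefficients of $P$ gives a matrix $N^*\in\calN$, depending on the features, with $n^{-2}\E\|N^*-M\|_F^2\le Cm^{-2\gamma}+C/n$.

Let $\hat M$ minimize $\|A-\rho N\|_F$ over $N\in\calN$. Then
\[
\|\hat M-M\|_F^2\le\|N^*-M\|_F^2+2\rho^{-1}\langle A-\rho M,\hat M-N^*\rangle .
\]
Condition on the features. By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$, all $N\in\calN$ satisfy
\[
\langle A-\rho M,N-N^*\rangle\le\tfrac\rho8\|N-N^*\|_F^2+C(y+\log|\calN|).
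\]
On this event $\|\hat M-M\|_F^2\le3\|N^*-M\|_F^2+C(y+\log|\calN|)/\rho$. Integrating over $y$ gives $\MSE(\hat M)\le Cm^{-2\gamma}+C(n\rho)^{-1/2}$. Together with~\eqref{eq:zeta}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The Boolean address function uses $m$ bits to select one of $2^m$ stored values. In the following smooth version, a point $u$ reads the stored vector $z$ through $\sum_az_a\varphi_a(u)$, and each stored value is read only rarely.

\begin{lemma}\label{lem:address}
For every sufficiently large even $m$, there are $N\le e^{Cm}$ functions $\varphi_1,\dots,\varphi_N:[0,1)^m\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $\sum_a\varphi_a\le1$, and $\sum_az_a\varphi_a\in\calH(\alpha,1)$ for every $z\in[-1,1]^N$.
\item[(ii)] $\sum_a\|\varphi_a\|_2^2\ge c\,\varepsilon(m)$.
\item[(iii)] If either the first or the last $m/2$ coordinates are fixed arbitrarily and the others are uniform, then $\PP\{\varphi_a\ne0\}\le e^{-m/100}$ for each $a$.
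\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $\alpha\le1$.} Let $Q_a$ run over the $2^m$ dyadic cubes of side $1/2$. Put $r(u)=\min_i|u_i-1/2|$ and $\varphi_a=\frac12r^\alpha\mathbf 1_{Q_a}$. The function $r$ is $1$-Lipschitz in $\ell_\infty$. If $u,u'$ lie in different cubes, then $r(u),r(u')\le\|u-u'\|_\infty$. This proves~(i). Property~(ii) follows from $\PP\{r\ge1/(4m)\}\ge1/2$. The probability in~(iii) is at most $2^{-m/2}$.

\emph{The case $\alpha>1$.} We use overlapping bumps whose gradients point in many different directions, so that their derivatives cannot all add up.

Let $Y(u)=\sum_{i=1}^m\cos(2\pi u_i)$, and let $q(t)=\PP\{Y>t\}$ for uniform $u$. Then $q(0.7m)\ge4^{-m}$. By the pigeonhole principle, there is a $t_0$ with $[t_0-1,t_0+1]\subset[0.6m,0.7m]$ and $q(t_0-1)\le Cq(t_0+1)$. Put
\[
s=2m\log m,\qquad N=\lceil s/q(t_0-1)\rceil\le e^{Cm}.
\]
For centers $y_1,\dots,y_N\in[0,1)^m$, define
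\[
\theta_a(u)=Y(u-y_a)-t_0,\qquad g_a=\nabla\theta_a,\qquad I(u)=\{a:\theta_a(u)>0\}.
\]
We claim that the centers can be chosen so that
\begin{equation}\label{eq:frame}
|I(u)|\le Cs,\qquad\sum_{a\in I(u)}\langle g_a(u),v\rangle^2\le Csm\qquad\text{for all $u$ and all }v\in[-1,1]^m .
\end{equation}

Choose the centers independently and uniformly. For fixed $u_0$ and $v\in\{\pm1\}^m$, let
\[
\xi_a=\mathbf 1\{\theta_a(u_0)>-1\}\big(1+\langle g_a(u_0),v\rangle^2/m\big).
\]
Given the cosines that determine $\theta_a(u_0)$, the entries of $g_a(u_0)$ have independent symmetric signs and are bounded by $2\pi$. So $\langle g_a(u_0),v\rangle/\sqrt m$ is conditionally sub-Gaussian with an absolute constant, and $\E e^{c\xi_a}\le1+Cq(t_0-1)$. Since $Nq(t_0-1)\le2s$, it follows that $\PP\{\sum_a\xi_a>Cs\}\le e^{-s}$ for a large absolute $C$.

Let $u_0$ range over the grid of mesh $1/(7m)$. There are $(14m)^m<e^s$ pairs $(u_0,v)$, so some choice of centers has $\sum_a\xi_a\le Cs$ for all of them. If $\|u-u_0\|_\infty\le1/(7m)$, then $|\theta_a(u)-\theta_a(u_0)|<1$ and $|\langle g_a(u)-g_a(u_0),v\rangle|\le6$. This proves~\eqref{eq:frame} for sign vectors $v$, and convexity extends it to $[-1,1]^m$.

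By duality and the Cauchy--Schwarz inequality, \eqref{eq:frame} gives $|\sum_{a\in I(u)}c_ag_a(u)|_1\le C\sqrt{sm}\,(\sum_{a\in I(u)}c_a^2)^{1/2}$ for all real $c_a$. Applying this with the first $\ell-1$ indices of the tensor fixed, we get
\begin{equation}\label{eq:tensor}
\Big|\sum_{a\in I(u)}c_a\,g_a(u)^{\otimes\ell}\Big|_1\le Cm^{\ell-1}\sqrt{sm}\,\Big(\sum_{a\in I(u)}c_a^2\Big)^{1/2}.
\end{equation}

Fix a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $F=\sum_az_a\psi(\theta_a)$ with $z\in[-1,1]^N$. Only the indices in $I(u)$ contribute to $F$ and its derivatives at $u$. By the chain rule,
\[
\nabla^\ell[\psi(\theta_a)]=\psi^{(\ell)}(\theta_a)\,g_a^{\otimes\ell}+H_a .
\]
Here $H_a$ is a sum of boundedly many terms. Up to the order of the indices, each is $\psi^{(j)}(\theta_a)$ times a tensor product of $j\le\ell-1$ arrays $\nabla^i\theta_a$ with $i\ge1$. All mixed partial derivatives of $\theta_a$ vanish, so $|\nabla^i\theta_a|_1\le Cm$ for $1\le i\le\ell+1$. Hence, for the directional derivative $\partial_v$ with $\|v\|_\infty\le1$,
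\[
|H_a|_1\le Cm^{\ell-1},\qquad|\partial_vH_a|_1+|\partial_v(g_a^{\otimes\ell})|_1\le Cm^\ell .
\]
Use~\eqref{eq:tensor} first with $c_a=z_a\psi^{(\ell)}(\theta_a)$ and then with $c_a=z_a\psi^{(\ell+1)}(\theta_a)\langle g_a,v\rangle$. By~\eqref{eq:frame}, $\sum c_a^2$ is at most $Cs$ in the first case and $Csm$ in the second. We obtain
\[
|\nabla^\ell F|_1\le Csm^{\ell-1/2},\qquad|\partial_v\nabla^\ell F|_1\le Csm^\ell .
\]
Consequently,
\[
|\nabla^\ell F(u)-\nabla^\ell F(u')|_1\le Csm^{\ell-1/2}\min\{1,\sqrt m\,\|u-u'\|_\infty\}\le Csm^{\gamma-1/2}\|u-u'\|_\infty^\beta .
\]
Set $\varphi_a=\psi(\theta_a)/(C_2sm^{\gamma-1/2})$ with $C_2$ large. The last display and $|I(u)|\le Cs$ give~(i). For~(ii),
\[
\sum_a\|\varphi_a\|_2^2\ge\frac{Nq(t_0+1)}{C_2^2s^2m^{2\gamma-1}}\ge\frac c{sm^{2\gamma-1}}\ge c\,\varepsilon(m).
\]
Finally, if $\varphi_a(u)\ne0$, then each half of the sum $Y(u-y_a)$ exceeds $0.1m$. Hoeffding's inequality gives~(iii).
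\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use an erasure argument. Suppose that for $i\ne j$,
\[
M_{ij}=\tfrac12+\sum_eZ_e\,c_e(i,j)\in[\tfrac14,\tfrac34],
\]
where the $Z_e$ are independent and uniform on $[-1,1]$, and the coefficients $c_e(i,j)$ are determined by variables $u_1,\dots,u_n$ independent of $Z$. We may generate $A$ as follows. Mark each pair independently with probability $\rho/2$. Draw $A_{ij}$ from $\mathrm{Bern}(2M_{ij}-1/2)$ if the pair is marked, and from $\mathrm{Bern}(\rho/(4-2\rho))$ otherwise. The resulting edge probability is $\rho M_{ij}$.

Call $e$ hidden if $c_e$ vanishes on all marked pairs. Reveal to the estimator the $u_i$, the marks, and every $Z_e$ that is not hidden. Given this information and $A$, the hidden $Z_e$ remain independent and uniform. Bounding the error below by the conditional variance gives
\begin{equation}\label{eq:hidden}
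\E(\hat M_{ij}-M_{ij})^2\ge\tfrac13\sum_e\E\big[c_e(i,j)^2\,\mathbf 1\{e\text{ is hidden}\}\big].
\end{equation}
Below, $b=\min\{1/8,L/3\}$, and the graphons ignore any coordinates that are not mentioned.

(a) Take an even $m\asymp\Lambda$ that is at least $100\Lambda$ and large enough for Lemma~\ref{lem:address}. Then $m+N\le(n\rho)^C\le d$. Let $u$ denote the first $m$ coordinates of $x$, and let $z\in[-1,1)^N$ denote the next $N$ coordinates after affine rescaling. Define
\[
f(x,x')=\tfrac12+b\sum_az_a\varphi_a(u')+b\sum_az'_a\varphi_a(u).
\]
This function is symmetric and takes values in $[1/4,3/4]$. For fixed $x'$, the first sum is affine in $x$ and $2$-Lipschitz in $\ell_\infty$, and the second sum is in $\calH(\alpha,1)$. Thus $f\in\calF_d$.

The variables $Z_e$ are the stored values of the vertices, indexed by $e=(i,a)$. We have $c_e(i,j)=b\varphi_a(u_j)$, and $c_e$ vanishes on pairs that do not contain $i$. So $(i,a)$ is hidden if $\{i,j\}$ is unmarked and no other marked pair $\{i,k\}$ has $\varphi_a(u_k)\ne0$. Given $u_j$, by~(iii) this has probability at least $\frac12(1-\frac12n\rho e^{-m/100})\ge\frac14$. By~\eqref{eq:hidden} and~(ii), every off-diagonal entry has mean squared error at least
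\[
\frac{b^2}{12}\sum_a\|\varphi_a\|_2^2\ge c\,\varepsilon(\Lambda).
\]

(b) Take an even $m\asymp\log n$ that is at least $200\log n$ and large enough for Lemma~\ref{lem:address}. Let $u$ denote the first $m/2$ coordinates of $x$, and use the random graphon
\[
f_Z(x,x')=\tfrac12+b\sum_aZ_a\big(\varphi_a(u,u')+\varphi_a(u',u)\big).
\]
Sections of a function in $\calH(\alpha,1)$ are in $\calH(\alpha,1)$, so $f_Z\in\calF_d$ for every $Z$. Here $c_a(i,j)\ge b\varphi_a(u_i,u_j)\ge0$. Condition on $u_i$ and $u_j$. Every other pair has an endpoint whose feature is still uniform. By~(iii), such a pair is marked and has $c_a\ne0$ with probability at most $e^{-m/100}$. So $a$ is hidden with conditional probability at least $\frac12(1-\frac12n^2e^{-m/100})\ge\frac14$. By~\eqref{eq:hidden} and~(ii), the Bayes risk is at least $c\,\varepsilon(\log n)$, and hence so is $R_d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mansour}}

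Let $g:\{\pm1\}^d\to\{0,1\}$ be a nonconstant DNF formula of width $w$. For $x\in\R^d$, put $t_i=1/4-\mathrm{dist}(x_i,\mathbb Z)$. When $x$ is uniform on $\calX$, the $t_i$ are independent and uniform on $[-1/4,1/4]$. Define $U(x)$ by replacing the literals of the formula by $\pm t_i$, conjunctions by minima, and the disjunction by a maximum. Then $U$ is even, periodic and $1$-Lipschitz in $\ell_\infty$. Almost surely, $U>0$ exactly when $g(\mathrm{sign}\,t)=1$. Conditioning on the signs and choosing one satisfied term shows that $\PP\{0<U<h\}\le4wh$.

Take $h=\epsilon/(16w)$ and $G=\min\{1,\max\{0,U/h\}\}$, so that $\|G-g(\mathrm{sign}\,t)\|_2^2\le\epsilon/4$. The graphon $f(x,y)=hG(x-y)$ lies in $\calF_d(1,1)$, and its eigenvalues are $h$ times the Fourier coefficients of $G$ on the torus. By hypothesis, $G$ is within squared distance $C/(h\log r)^2$ of a combination of $r$ characters. This is at most $\epsilon/4$ for some $r=2^{O(w)}$. The combination is then within squared distance $\epsilon$ of $g(\mathrm{sign}\,t)$.

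Now take conditional expectations given the signs of the $t_i$. A nonconstant character of one coordinate has mean zero, so it becomes a multiple of $\mathrm{sign}\,t_i$. Each character of the torus therefore becomes a multiple of a single parity. Hence $g$ is within squared distance $\epsilon$ of a combination of $r$ parities. \qed

\section{Conclusions and future work}

For uniform features, the H\"older guarantee of~\cite{Xu} can be improved to a rate $(\log n\rho)^{-2\gamma+o(1)}$ that holds in every dimension. The unmodified USVT algorithm attains this rate, and no estimator improves the exponent.

We have not determined the exact order in all cases. For $\alpha>1$, the lower bound loses one factor of $\log\log(n\rho)$, which comes from the union bound behind~\eqref{eq:frame}. When $d$ is much larger than $\log(n\rho)$, the bound for USVT contains the factor $\zeta_d(\Lambda)^{2\gamma}$. By Proposition~\ref{prop:mansour}, removing it through the eigenvalue bound for Lipschitz graphons would prove the fixed-accuracy form of Mansour's conjecture. This obstruction need not apply to other estimators, and Theorem~\ref{thm:ls} avoids it in sparse graphs. It would also be useful to know which distributions of dependent features admit a dimension-free rate.

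\end{document}
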